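# The Exact Cost of Uniform Recovery from Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian single-index model with a piecewise Lipschitz link, Abdalla, Balan and Chen (2026) showed that projected gradient descent (PGD) recovers all structured signals simultaneously, at the nonuniform rate up to logarithmic factors. We determine the leading term of the uniform error. Our main theorem states that, from its second iteration on, PGD behaves like a projection applied to the signal plus an explicit Gaussian field indexed by the signal. The theorem transfers both upper and lower bounds, allows arbitrary closed constraint sets, and only requires the sample size to dominate a squared Gaussian width. In particular, it removes the logarithmic factors. We then compute the exact constant in three sparse settings. For iterative hard thresholding with 1-bit data, the squared uniform error is asymptotic to $5(\pi-2)k\log(n/k)/m$, which is $5/2$ times its value for the worst fixed signal. For approximately sparse signals, uniformity costs a factor of exactly four in the number of measurements, whatever the link. Finally, we find the optimal uniform constants over all decoders under additive Gaussian noise, and we attain them for every link in our class with the same effective noise level.

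## 1 Introduction

A signal $x$ from a known set $\mathcal X\subset\mathbb S^{n-1}$ is observed through

$$y_i=f_i(a_i^Tx),\qquad i=1,\dots,m.\tag{1}$$

The rows $a_i$ of the matrix $A$ are standard Gaussian, and the $f_i$ are independent copies of a link $f$ that may be random and discontinuous. An error bound is *nonuniform* if $x$ is fixed before $A$ and the $f_i$ are drawn. It is *uniform* if a single draw serves every $x\in\mathcal X$.

The nonuniform problem is well understood. Plan and Vershynin (2016) bounded the error of the generalized Lasso by a Gaussian width, and Oymak and Soltanolkotabi (2017) did so for PGD. Thrampoulidis et al. (2015) obtained exact asymptotics in the proportional regime. They showed that, for a signal independent of $A$, the link acts like additive Gaussian noise of a certain variance.

Less is known about uniform recovery. The general bound of Genzel and Stollenwerk (2023) decays like $m^{-1/4}$ for discontinuous links. Abdalla et al. (2026, Theorems 4.3 and 4.4) improved it to the nonuniform rate times logarithmic factors. They removed those factors for iterative hard thresholding (IHT) with the sign link, and conjectured that this can be done for more general discontinuous links. These results are upper bounds with unspecified constants. Is the uniform error actually larger than the nonuniform one, and by how much?

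We answer this question in three steps.

1. Theorem 3.1 reduces the uniform problem to Gaussian denoising, for both upper and lower bounds. For convex constraints it determines the uniform error up to a term of smaller order than the Gaussian-width rate (Theorem 3.2). The conjectured removal of logarithms is a by-product.
2. Theorem 4.1 evaluates the Gaussian problem for IHT, for $\ell_1$ projection with sparse signals, and for $\ell_1$ projection with approximately sparse signals.
3. Theorem 5.1 gives lower bounds for arbitrary decoders, with constants that are attained.

As an example, take $f=\operatorname{sign}$ and let $\mathcal X$ be the set of $k$-sparse unit vectors. Suppose that $k$, $n/k$ and $m/(k\log(n/k))$ tend to infinity. Then every IHT iterate $x_t$ with $t\ge2$ satisfies

$$\sup_{x\in\mathcal X}\|x_t-x\|_2^2=\big(5+o_P(1)\big)(\pi-2)\frac{k\log(n/k)}m .$$

For the worst fixed signal, the $5$ becomes $2$. For general links, the uniform constant involves a second variance that is absent from the leading nonuniform term. The analogy with additive noise can therefore fail for uniform recovery, even for Lipschitz links (Remark 4.2).

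The proof of Theorem 3.1 starts from a covering argument taken from Dirksen and Mendelson (2021) and Abdalla et al. (2026). On the net, we use Lindeberg replacement with a soft maximum in place of a union bound. This method goes back to Chatterjee (2005) and Chernozhukov et al. (2013); see Montanari and Saeed (2022) for its use with Gibbs weights, and Bentkus (1990) for Gaussian smoothing. Here the maximum runs over arbitrary Lipschitz functions of $n$-dimensional vectors, and $n$ may be far larger than $m$. We obtain estimates free of $n$ by smoothing in the variance as well as in space.

Section 2 describes the algorithm and Section 3 states the general results. Sections 4 and 5 give the exact constants and their optimality. The remaining proofs are in Appendices A–C.

## 2 PGD and Its Effective Noise

Let $g\sim N(0,1)$ be independent of $f$. Assume that $\mu:=\mathbb E f(g)g\neq0$, and put $h=f/\mu-\mathrm{Id}$ and $h_i=f_i/\mu-\mathrm{Id}$.

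For each $x\in\mathcal X$, let $\mathcal K(x)$ be a closed set containing $x$. Usually this is one set $\mathcal K$; dependence on $x$ allows for a perfectly tuned radius. Writing $P$ for Euclidean projection, the algorithm is

$$x_{t+1}\in P_{\mathcal K(x)}\Big(x_t-\tfrac1mA^T(Ax_t-y/\mu)\Big).\tag{2}$$

A *run* is any such sequence with $x_0\in\mathcal K(x)$ and $\|x_0\|_2\le2$. The vector being projected equals $x+w_t(x)$, where the *effective noise* is

$$w_t(x)=W(x)+\Big(I-\frac{A^TA}m\Big)(x_t-x),\qquad W(x)=\frac1m\sum_{i=1}^mh_i(a_i^Tx)a_i.\tag{3}$$

**Definition 2.1 (Test set).** A compact symmetric convex set $\mathcal V\subset B_2^n$ is a *test set at scale* $\phi>0$ if

$$z-x\in\max\{\phi,\|z-x\|_2\}\,\mathcal V\qquad\text{for all }x\in\mathcal X,\ z\in\mathcal K(x)\cup\mathcal X.$$

We write $\|w\|_*=\sup_{v\in\mathcal V}\langle w,v\rangle$. This is a seminorm with $\|w\|_*\le\|w\|_2$.

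The next lemma is standard; compare Plan et al. (2017).

**Lemma 2.1.** *If $z\in P_{\mathcal K(x)}(x+w)$, then $\|z-x\|_2\le\max\{\phi,2\|w\|_*\}$. If moreover $\mathcal K(x)$ is convex and $z'=P_{\mathcal K(x)}(x+w')$, then*

$$\|z-z'\|_2^2\le2\|w-w'\|_*\big(\phi+\|w\|_*+\|w'\|_*\big).$$

*Proof.* Since $x\in\mathcal K(x)$, we have $\|z-x\|_2^2\le2\langle w,z-x\rangle\le2\|w\|_*\max\{\phi,\|z-x\|_2\}$. In the convex case, $\|z-z'\|_2^2\le\langle w-w',(z-x)-(z'-x)\rangle$. Apply Definition 2.1 and the first claim. □

The restricted approximate invertibility condition used by Abdalla et al. (2026) is an upper bound on a dual norm of $w_t(x)$. Exact constants require more information about this vector.

## 3 Single-Index Model

### 3.1 Assumptions

**Assumption 3.1.** The $a_i$ are i.i.d. $N(0,I_n)$. The $f_i$ are i.i.d. copies of $f$, independent of $A$. There are $L\ge1$ and a closed set $\mathcal D_h\subset\mathbb R$, determined by $h$, such that:

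- (C1) $\|h(g)\|_{\psi_2}\le L$.
- (C2) $|h(b)-h(b')|\le L|b-b'|+L\,\mathbb 1\{[b,b']\cap\mathcal D_h\ne\varnothing\}$ for all $b\le b'$.
- (C3) $\mathbb P(\operatorname{dist}(g,\mathcal D_h)\le\theta)\le L\theta$ for all $\theta>0$.

Conditions (C1)–(C3) follow from Assumption 4.2 of Abdalla et al. (2026); see their inequality (20). They cover the sign link, uniform quantizers, clipping and the modulo link, with or without additive sub-Gaussian noise.

Let $Z\sim N(0,I_n)$, and let $\omega(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle Z,u\rangle$ be the Gaussian width. Unless stated otherwise, the constants $c,C$ depend only on $L$. A statement holds "with probability at least $p$" if it holds on an event of at least that probability.

**Assumption 3.2.** $\mathcal V$ is a test set at scale $\phi\le c$, with $c$ small enough, and $\omega(\mathcal V)^2\le D:=m\phi^2$.

### 3.2 Uniform Gaussian Equivalence

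Put $\bar h=\mathbb E[h(g)g\mid h]$. This variable has mean zero and vanishes for deterministic links. Define

$$\sigma^2=\mathbb E\,h(g)^2,\qquad \eta^2=\mathbb E\,(h(g)g-\bar h)^2,\qquad X(u)=h(a^Tu)a-\bar hu\quad(u\in\mathbb S^{n-1}),$$

where $a\sim N(0,I_n)$ is independent of $h$. Then $\mathbb E[X(u)\mid h]=0$. Let $\xi$ be the centered $\mathbb R^n$-valued Gaussian field on the sphere with

$$\mathbb E\,\xi(u)\xi(u')^T=\tfrac1m\,\mathbb E\,X(u)X(u')^T.$$

Splitting $a$ along $u$ and $u^\perp$ shows that, for a single $u$,

$$\xi(u)\overset d=R_uZ/\sqrt m,\qquad R_u=\sigma I+(\eta-\sigma)uu^T.\tag{4}$$

Let $\varepsilon=\phi^{8/7}$. Fix any maximal $\varepsilon$-separated set $\mathcal N\subset\mathcal X$, and let $[x]$ be a point of $\mathcal N$ nearest to $x$. Set

$$\mathcal W_\kappa(x)=\{w\in\mathbb R^n:\|w-\xi([x])\|_*\le\kappa\phi\}.$$

**Theorem 3.1 (Uniform Gaussian equivalence).** *Suppose that Assumptions 3.1 and 3.2 hold and $C\phi^{1/8}\le\kappa\le1$. Let $\mathcal B(x)\subset\mathbb R^n$, $x\in\mathcal X$, be arbitrary deterministic sets. Call $x$ good if $w_t(x)\in\mathcal B(x)$ for every run and every $t\ge1$.*

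*(i) Suppose that, with probability at least $1/4$, $\mathcal W_\kappa(x)\subset\mathcal B(x)$ for all $x\in\mathcal X$. Then, with probability at least $1-Ce^{-c\kappa^2D}$, all $x\in\mathcal X$ are good.*

*(ii) Suppose that, with probability at least $1/4$, $\mathcal W_\kappa(x)\subset\mathcal B(x)$ for some $x\in\mathcal X$. Then, with probability at least $1-Ce^{-c\kappa^2D}$, some $x\in\mathcal X$ is good.*

In (ii), the signal may depend on the randomness in both the hypothesis and the conclusion. This is the part that yields lower bounds on the uniform error.

### 3.3 General Uniform Recovery Guarantees

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold.*

*(i) With probability at least $1-Ce^{-cD}$, all runs satisfy $\sup_{x\in\mathcal X}\|x_t-x\|_2\le C\phi$ for all $t\ge1$.*

*(ii) Suppose that the sets $\mathcal K(x)$ are convex, and let $\mathcal E$ be a median of*

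$$\sup_{x\in\mathcal X}\big\|P_{\mathcal K(x)}\big(x+\xi([x])\big)-x\big\|_2 .$$

*If $C\phi^{1/8}\le\kappa\le1$, then with probability at least $1-Ce^{-c\kappa^2D}$ all runs satisfy*

$$\Big|\sup_{x\in\mathcal X}\|x_t-x\|_2-\mathcal E\Big|\le C\sqrt\kappa\,\phi\qquad\text{for all }t\ge2.$$

*The same holds for the generalized Lasso, that is, for any minimizer of $\|Az-y/\mu\|_2$ over $z\in\mathcal K(x)$.*

*Proof.* Section A.4 proves (i), and shows that on the same event a Lasso solution is a constant run.

For (ii), Lemma A.1 and Markov's inequality give $\max_{u\in\mathcal N}\|\xi(u)\|_*\le C\phi$ with probability at least $3/4$. On this event, Lemma 2.1 shows that replacing $\xi([x])$ by any $w\in\mathcal W_\kappa(x)$ moves the projection by at most $C_1\sqrt\kappa\phi$. Write $e(x,w)=\|P_{\mathcal K(x)}(x+w)-x\|_2$. Apply Theorem 3.1(i) with $\mathcal B(x)=\{w:e(x,w)\le\mathcal E+C_1\sqrt\kappa\phi\}$, and Theorem 3.1(ii) with $\mathcal B(x)=\{w:e(x,w)\ge\mathcal E-2C_1\sqrt\kappa\phi\}$. □

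*Remark 3.1 (Comparison with Abdalla et al. (2026)).* For a cone $\mathcal K\supset\mathcal X$, take $\mathcal V$ to be the closed convex hull of $\mathcal K_1=(\mathcal K-\mathcal K)\cap B_2^n$. For a convex $\mathcal K\supset\mathcal X$ and $\phi_0>0$, let $\mathcal K_{\mathcal X,\phi_0}=(\mathcal K-\mathcal X)\cap\phi_0B_2^n$. The closed symmetric convex hull of $\phi_0^{-1}\mathcal K_{\mathcal X,\phi_0}$ is then a test set at every scale $\phi\ge\phi_0$. Part (i) bounds the uniform error by a constant times

$$\frac{\omega(\mathcal K_1)}{\sqrt m}\qquad\text{and}\qquad\phi_0+\frac{\omega(\mathcal K_{\mathcal X,\phi_0})}{\phi_0\sqrt m},$$

respectively, whenever these quantities are small. These are the rates of their Theorems 4.3 and 4.4 without the entropy and discontinuity terms, although we do not track the dependence on the link parameters.

Part (ii) has no counterpart in their work. If $\phi\to0$ and $D\to\infty$, it says that the uniform error equals $\mathcal E+o_P(\phi)$. It therefore identifies the leading constant whenever $\mathcal E\gtrsim\phi$. ◊

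## 4 Exact Constants in Sparse Recovery

Let $\Sigma_k^n$ be the set of $k$-sparse vectors. We consider the three settings of Abdalla et al. (2026), taking in (b) their version with a signal-dependent radius.

- **(a) IHT:** $\mathcal X=\Sigma_k^n\cap\mathbb S^{n-1}$ and $\mathcal K=\Sigma_k^n$.
- **(b) Tuned $\ell_1$ projection:** $\mathcal X=\Sigma_k^n\cap\mathbb S^{n-1}$ and $\mathcal K(x)=\|x\|_1B_1^n$.
- **(c) Approximately sparse signals:** $\mathcal X=\sqrt kB_1^n\cap\mathbb S^{n-1}$ and $\mathcal K=\sqrt kB_1^n$.

Let $\ell=\log(n/k)$ in (a) and (b), and $\ell=\log(n/\sqrt{km})$ in (c). We fix a link satisfying Assumption 3.1 with $\sigma>0$, and consider any sequence of dimensions with

$$k\to\infty,\qquad\ell\to\infty,\qquad r:=\sqrt{2k\ell/m}\to0.\tag{5}$$

**Theorem 4.1 (Exact uniform and nonuniform errors).** *Define $E_{\rm fix}$ and $E_{\rm unif}$ as follows.*

| Setting | $E_{\rm fix}$ | $E_{\rm unif}$ |
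|---|---|---|
| (a) | $2\sigma^2r^2$ | $\max\{5\sigma^2,\eta^2\}\,r^2$ |
| (b) | $\sigma^2r^2$ | $(\sigma+\max\{\sigma,\eta\})^2\,r^2$ |
| (c) | $\sigma r$ | $2\sigma r$ |

*Under (5), uniformly over all runs and all $t\ge2$,*

$$\sup_{x\in\mathcal X}\|x_t-x\|_2^2=(1+o_P(1))E_{\rm unif}.$$

*For every deterministic sequence of signals $x\in\mathcal X$, we have $\|x_t-x\|_2^2\le(1+o_P(1))E_{\rm fix}$, with equality for some such sequence.*

The nonuniform column is included for comparison. Its constants in (b) and (c) are the classical ones of sparse denoising (Donoho and Johnstone, 1994).

*Remark 4.1 (Cost of uniformity).* Suppose that $\eta\le\sigma$. To match the worst fixed-signal error, uniform recovery needs $5/2$ times as many measurements in (a), and four times as many in (b). In (c) the factor is four for every link. For the sign link, $h=\sqrt{\pi/2}\operatorname{sign}-\mathrm{Id}$ and $\sigma^2=\eta^2=\pi/2-1$, which gives the example in the introduction. ◊

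*Remark 4.2 (Cost of the nonlinearity).* Linear observations with $N(0,\sigma^2)$ noise have $\eta=\sigma$. By Theorem 4.1, the sign link has the same uniform constants as this model, so its discontinuity costs nothing to leading order.

Saturation, however, can be costly. Let $f=\mathrm{Id}-Q$ be deterministic with $Q=0$ on $(-\lambda,\lambda)$, as for clipping or the modulo link. With $\nu=\mathbb EQ(g)g$, we have $\mu h=\nu\,\mathrm{Id}-Q$. Hence

$$|\mu|\sigma\le\|Q(g)\|_{L^2},\qquad|\mu|\eta\ge(\lambda-\sqrt3)\|Q(g)\|_{L^2}.$$

For $\lambda\ge4$ this gives $\eta>\sqrt5\sigma$. The uniform errors in (a) and (b) then exceed those of the matched linear model, by a factor that is unbounded in $\lambda$. ◊

## 5 Optimality over All Decoders

Let $\operatorname{soft}_\lambda(v)_j=\operatorname{sign}(v_j)(|v_j|-\lambda)_+$. In setting (a), fix $\sigma'>\sigma$, take one IHT iterate $x_1$, and set

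$$\tilde x=\operatorname{soft}_{\sigma'\sqrt{2\ell/m}}\Big(x_1-\tfrac1mA^T(Ax_1-y/\mu)\Big),\qquad\hat x=\tilde x/\|\tilde x\|_2.\tag{6}$$

**Theorem 5.1 (Optimal uniform constants).** *Assume (5).*

*(i) For every link as in Section 4, the decoder (6) satisfies $\sup_{x\in\mathcal X}\|\hat x-x\|_2\le(\sigma+\sigma'+o_P(1))r$ in setting (a).*

*(ii) Let $y=Ax+\sigma\zeta$, with $\zeta\sim N(0,I_m)$ independent of $A$. Put $\rho_*=2\sigma r$ in setting (a) and $\rho_*=\sqrt{2\sigma r}$ in setting (c). For every fixed $\theta_0\in(0,1)$ and every sequence of measurable decoders,*

$$\mathbb P\Big(\sup_{x\in\mathcal X}\|\hat x(A,Ax+\sigma\zeta)-x\|_2\le\theta_0\rho_*\Big)\to0.$$

*Remark 5.1.* The value $\rho_*$ is attained by PGD in (c), and approached by (6) in (a) as $\sigma'\downarrow\sigma$. It is therefore the best uniform error that can be guaranteed for all links with a given $\sigma$. For comparison, the usual minimax error of sparse linear regression is $(1+o(1))\sigma r$ (Su and Candès, 2016; Guo et al., 2024). Particular links can admit better decoders; the noiseless sign link is an example (Matsumoto and Mazumdar, 2024). ◊

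## A Proof of Theorem 3.1 (Uniform Gaussian equivalence)

We use Gaussian concentration and the Gaussian Poincaré, Sudakov, Sudakov–Fernique, Chevet, Chernoff and Bernstein inequalities in their textbook forms (Boucheron et al., 2013; Vershynin, 2018). We may assume that $\kappa^2D$ exceeds a large constant, since otherwise the probability bounds are empty.

Let $N(\delta)$ be the largest size of a subset of $\mathcal X$ whose mutual distances exceed $\delta$. For $\rho\ge\phi$ and $x\in\mathcal X$, Definition 2.1 gives $(\mathcal X-x)\cap\rho B_2^n\subset\rho\mathcal V$. Sudakov's inequality therefore yields $\log N(\delta)\le\log N(\rho)+CD\rho^2/\delta^2$. Starting from $N(2)=1$ and iterating over dyadic scales, we get

$$\log N(\delta)\le CD\big(\log(4/\delta)+\phi^2/\delta^2\big)\quad(0<\delta\le2),\qquad\log|\mathcal N|\le Cm\phi^{12/7}.\tag{7}$$

### A.1 Controlling the Gaussian field

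**Lemma A.1.** *For every finite $\mathcal F\subset\mathbb S^{n-1}$ and every $\delta\in[\varepsilon,2]$,*

$$\mathbb E\sup_{\substack{x\in\mathcal X,\ u\in\mathcal F\\ \|x-u\|_2\le\delta}}\|\xi([x])-\xi(u)\|_*\le C\phi\Big(\delta^{1/4}\sqrt{\log\tfrac4\delta+\tfrac{\log|\mathcal F|}D}+\phi^{1/7}\Big).$$

*Moreover, $\mathbb E\max_{u\in\mathcal N}\|\xi(u)\|_*\le C\phi$.*

*Proof.* Let $u,u'$ be unit vectors at distance $d>0$. By (C3) and Chebyshev's inequality, the segment between $a^Tu$ and $a^Tu'$ meets $\mathcal D_h$ with probability at most $L\theta+d^2/\theta^2$. For $\theta=d^{2/3}$ this is at most $Cd^{2/3}$. Conditional centering does not increase second moments. So (C2) and Hölder's inequality with exponents $4/3$ and $4$ give, for unit $v$,

$$\mathbb E\langle X(u)-X(u'),v\rangle^2\le\mathbb E\big(h(a^Tu)-h(a^Tu')\big)^2(a^Tv)^2\le Cd^{1/2}.$$

Now take any $M$ pairs at distance at most $d$. By Sudakov–Fernique and Gaussian concentration,

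$$\mathbb E\max\|\xi(u)-\xi(u')\|_*\le Cd^{1/4}\sqrt{(D+\log M)/m}.\tag{8}$$

For each $j\ge0$ with $\delta_j=2^j\varepsilon\le\delta$, take a maximal $\delta_j$-separated subset of $\mathcal X$, using $\mathcal N$ for $j=0$. Join $[x]$ to $u$ through the nearest points to $x$ in these sets. By (7) and (8), the links of level $j$ contribute at most

$$C\phi\,\delta_j^{1/4}\big(\sqrt{\log(4/\delta_j)}+\phi/\delta_j\big).$$

The last link contributes an additional $C\delta^{1/4}\sqrt{\log|\mathcal F|/m}$. Summing over $j$ and using $\phi\varepsilon^{-3/4}=\phi^{1/7}$ proves the first claim. For the second, take $\delta=2$ and $|\mathcal F|=1$, and use (4). □

### A.2 Controlling the discretization error

**Lemma A.2.** *With probability at least $1-Ce^{-cD}$, $\sup_{x\in\mathcal X}\|W(x)-W([x])\|_*\le C\phi^{9/8}$.*

*Proof.* Let $\mathcal U\subset\rho B_2^n$, and let $1\le q\le m$ be an integer. Chevet's inequality, concentration and a union bound over $I$ show that, with probability at least $1-e^{-q}$,

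$$\sup_{d\in\mathcal U}\max_{|I|\le q}\|(Ad)_I\|_2\le C\omega(\mathcal U)+C\rho\sqrt{q\log(em/q)}.\tag{9}$$

All differences $d=x-[x]$ lie in $\mathcal U=\phi\mathcal V\cap\varepsilon B_2^n$, and $\omega(\mathcal U)\le\phi^2\sqrt m$. Apply (9) with $q=\lceil\varepsilon m\rceil$. Since $\phi^2/\sqrt\varepsilon\le\varepsilon$, fewer than $q$ indices satisfy $|a_i^Td|>\theta$, where $\theta:=C\varepsilon\sqrt{\log(1/\varepsilon)}$.

By (7), $\log|\mathcal N|\le\theta m/6$. Hence (C3) and Chernoff's inequality show that, with probability at least $1-e^{-\theta m/6}$, every $u\in\mathcal N$ has at most $2L\theta m$ indices with $\operatorname{dist}(a_i^Tu,\mathcal D_{h_i})\le\theta$.

Let $I(x)$ be the set of $i$ for which the segment between $a_i^Tx$ and $a_i^T[x]$ meets $\mathcal D_{h_i}$. On the two events above, $|I(x)|\le C\theta m$ for all $x$. For $v\in\mathcal V$, condition (C2) gives

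$$\begin{aligned}|\langle W(x)-W([x]),v\rangle|&\le\frac Lm\|Ad\|_2\|Av\|_2+\frac Lm\sqrt{|I(x)|}\,\|(Av)_{I(x)}\|_2\\&\le C\varepsilon+C\sqrt\theta\Big(\phi+\sqrt{\theta\log(1/\theta)}\Big)\le C\varepsilon\log(1/\varepsilon).\end{aligned}$$

The second line uses (9) for $\mathcal U$ and $\mathcal V$ with $q=m$, and for $\mathcal V$ with $q=\lceil C\theta m\rceil$. Every $q$ used is at least $D$, and $\varepsilon\log(1/\varepsilon)\le C\phi^{9/8}$. □

### A.3 Controlling the replacement error

Let $X_i$ be the copy of $X$ built from $(a_i,h_i)$, and let $\overline W=\frac1m\sum_iX_i$.

**Lemma A.3.** *Let $\Phi_u:\mathbb R^n\to\mathbb R$, $u\in\mathcal N$, be $1$-Lipschitz for $\|\cdot\|_*$. For a field $w$ on $\mathcal N$, put $F(w)=\max_u\Phi_u(w(u))$. Then each of the bounds*

$$|F(\overline W)-\mathbb EF(\xi)|\le\kappa\phi/4,\qquad|F(\xi)-\mathbb EF(\xi)|\le\kappa\phi/4$$

*holds with probability at least $1-2e^{-c\kappa^2D}$.*

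*Proof.* Put $\beta=\phi^{4/7}$ and $H=Cm\beta^3$, so that $H\ge\max\{1,D,\log|\mathcal N|\}$. Let $G_1,\dots,G_m$ be independent centered Gaussian fields with the covariance of $X$. We first show that, for every $F$ of the stated form and every $|\gamma|\le1$,

$$\Big|\log\mathbb Ee^{\gamma F(\beta\sum_iX_i)}-\log\mathbb Ee^{\gamma F(\beta\sum_iG_i)}\Big|\le C|\gamma|m\beta^3.\tag{10}$$

*Step 1: Smoothing.* Fix a smooth probability density with compact support in $(0,1)$, and let $\varrho$ be its dilation to $(0,H)$. Fix $u$. Let $Z$, $Z'$ and $\Theta$ be independent, where $Z'$ is standard Gaussian on $u^\perp$ and $\Theta$ has density $\varrho$. Define

$$\Psi_u(w)=\mathbb E\,\Phi_u\big(w+\sqrt HZ+\sqrt\Theta Z'\big).$$

Since $\mathbb E\|Z'\|_*\le\mathbb E\|Z\|_*\le\sqrt H$, we have $|\Psi_u-\Phi_u|\le2H$. Also $\|\nabla\Psi_u\|_2\le1$. Integration by parts gives $\nabla^2\Psi_u=H^{-1/2}\mathbb E[\nabla\Phi_u(\cdots)Z^T]$, so Bessel's inequality yields $\|\nabla^2\Psi_u\|_{\rm HS}\le1$.

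Fix $w\in\mathbb R^n$. For $\rho\in\mathbb R$ and $\theta\ge0$, let

$$U(\rho,\theta)=\mathbb E\,\Psi_u(w+\rho u+\sqrt\theta Z'),\qquad J(\rho,\theta)=\mathbb E\,\Phi_u(w+\rho u+\sqrt HZ+\sqrt\theta Z').$$

Then $U(\rho,\theta)=\int\varrho(b-\theta)J(\rho,b)\,db$. For $j=1,2$ we have $\int\varrho^{(j)}=0$, so

$$\partial_\theta^jU=(-1)^j\int\varrho^{(j)}(b)\big[J(\rho,\theta+b)-J(\rho,\theta)\big]\,db.$$

The bracket has absolute value at most $H$, its $\rho$-derivative has absolute value at most $2$, and $\int|\varrho^{(j)}|\le CH^{-j}$. The pure $\rho$-derivatives of $U$ are bounded by integrating by parts in $Z$. Altogether,

$$|U_\rho|,\ |U_{\rho\rho}|,\ |U_{\rho\rho\rho}|,\ |U_\theta|,\ |U_{\rho\theta}|,\ |U_{\theta\theta}|\le C.\tag{11}$$

The same representation, applied to gradients, gives for every $w$

$$\|\mathbb E\nabla\Psi_u(w+\sqrt\theta Z')-\nabla\Psi_u(w)\|_2\le\int|\varrho(b-\theta)-\varrho(b)|\,db\le C\theta.\tag{12}$$

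*Step 2: One increment.* Let $Y$ be either $X$ or $G_1$. In law, $\beta Y(u)=\alpha u+\varsigma Z'$ with $(\alpha,\varsigma)$ independent of $Z'$. The pair $(\alpha,\varsigma)$ is $\beta(h(g)g-\bar h,\,h(g))$ in the first case and $\beta(\eta g,\sigma)$ in the second. In both cases,

$$\mathbb E\alpha=0,\qquad\mathbb E\alpha^2=\beta^2\eta^2,\qquad\mathbb E\varsigma^2=\beta^2\sigma^2,\qquad\|\alpha\|_{\psi_1}+\|\varsigma\|_{\psi_2}\le C\beta.$$

Put $\Delta_u=\Psi_u(w+\beta Y(u))-\Psi_u(w)$ and $\Gamma_u=\beta\langle\nabla\Psi_u(w),Y(u)\rangle$. We claim that

$$\begin{gathered}\mathbb E\Delta_u=\beta^2\big(\tfrac12\eta^2U_{\rho\rho}+\sigma^2U_\theta\big)(0,0)+O(\beta^3),\\ \|\Delta_u\|_{\psi_1}\le C\beta,\qquad\|\Delta_u-\Gamma_u\|_{L^2}\le C\beta^2.\end{gathered}\tag{13}$$

Given $(\alpha,\varsigma)$, the mean of $\Delta_u$ is $U(\alpha,\varsigma^2)-U(0,0)$. The first claim follows from Taylor's formula, whose remainder is at most $C(|\alpha|^3+|\alpha|\varsigma^2+\varsigma^4)$ by (11).

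This conditional mean has absolute value at most $C(|\alpha|+\varsigma^2)$. By Gaussian concentration, the fluctuation around it has conditional $L^p$ norm at most $C\sqrt p\,|\varsigma|$. Hence $\|\Delta_u\|_{L^p}\le Cp\beta$ for all $p\ge1$, which is the second claim.

For the third, the conditional mean of $\Delta_u-\Gamma_u$ is $O(\alpha^2+\varsigma^2)$ by (11). By the Poincaré inequality, its conditional variance is at most

$$\varsigma^2\,\mathbb E_{Z'}\|\nabla\Psi_u(w+\alpha u+\varsigma Z')-\nabla\Psi_u(w)\|_2^2\le C\varsigma^2(\varsigma^2+\alpha^2+\varsigma^4).$$

Indeed, the gradient difference has total variance at most $\varsigma^2$, by Poincaré and the Hessian bound. Its mean has norm at most $|\alpha|+C\varsigma^2$, by the Hessian bound and (12). This proves (13).

*Step 3: Replacement.* Let $S(w)=\sum_ue^{\Psi_u(w(u))}$, so that $|\log S-F|\le3H$. For a fixed field $w$,

$$Q:=\frac{S(w+\beta Y)}{S(w)}=\sum_up_ue^{\Delta_u},\qquad p_u=\frac{e^{\Psi_u(w(u))}}{S(w)}.$$

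The $p_u$ are deterministic weights that sum to one, and $\beta$ is small. By (13) and the Minkowski and Jensen inequalities, $\|Q-1\|_{L^6}\le C\beta$ and $\mathbb EQ^{-8}\le C$. Expanding the exponentials also gives

$$\begin{aligned}\mathbb E(Q-1)&=\sum_up_u\big(\mathbb E\Delta_u+\tfrac12\mathbb E\Gamma_u^2\big)+O(\beta^3),\\ \mathbb E(Q-1)^2&=\mathbb E\Big(\sum_up_u\Gamma_u\Big)^2+O(\beta^3).\end{aligned}$$

By (13) and the equality of covariances, each right-hand side is the same for $Y=X$ and $Y=G_1$, up to $O(\beta^3)$. Furthermore,

$$\Big|Q^\gamma-1-\gamma(Q-1)-\tfrac{\gamma(\gamma-1)}2(Q-1)^2\Big|\le|\gamma|\,|Q-1|^3(1+Q^{-4}).$$

Thus the two values of $\mathbb EQ^\gamma$ are at least $1/2$ and differ by at most $C|\gamma|\beta^3$, uniformly in $w$.

Now replace $X_i$ by $G_i$ one index at a time, conditioning on the other summands. Each replacement changes $\log\mathbb ES^\gamma$ by at most $C|\gamma|\beta^3$. This proves (10).

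*Step 4: Tails.* Apply (10) to the $1$-Lipschitz functions $\beta m\,\Phi_u(\cdot/(\beta m))$. For $|\lambda|\le\beta m$ we obtain

$$\log\mathbb Ee^{\lambda(F(\overline W)-\mathbb EF(\xi))}\le\log\mathbb Ee^{\lambda(F(\xi)-\mathbb EF(\xi))}+C|\lambda|\beta^2\le\frac{C\lambda^2}m+C|\lambda|\phi^{8/7}.$$

The last inequality holds because, by (4), $F(\xi)$ is a $C/\sqrt m$-Lipschitz function of a standard Gaussian vector. Take $\lambda=\pm c\kappa\phi m$ and recall that $\kappa\ge C\phi^{1/8}$. Markov's inequality gives both claims. □

### A.4 Combining the estimates

We have $W(u)-\overline W(u)=(\frac1m\sum_i\bar h_i)u$. By Bernstein's inequality, its norm is at most $\kappa\phi/8$ with probability at least $1-2e^{-c\kappa^2D}$. Combine this bound for $\kappa=1$ with Lemmas A.1–A.3, taking $\Phi_u=\|\cdot\|_*$. With probability at least $1-Ce^{-cD}$, we get $\sup_x\|W(x)\|_*\le C\phi$.

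The product-process inequality of Mendelson (2016, Theorem 1.13) implies the following. If $\mathcal V\subset B_2^n$ is symmetric and $\max\{1,\omega(\mathcal V)^2\}\le D\le m$, then with probability at least $1-Ce^{-cD}$,

$$\sup_{v,v'\in\mathcal V}|\langle(I-A^TA/m)v,v'\rangle|\le C\sqrt{D/m}.$$

On these events, (3) and Lemma 2.1 give

$$\begin{aligned}\|w_t(x)-W(x)\|_*&\le C\phi\max\{\phi,\|x_t-x\|_2\},\\ \|x_{t+1}-x\|_2&\le C\phi\,(1+\|x_t-x\|_2).\end{aligned}\tag{14}$$

Since $\|x_0-x\|_2\le3$, induction proves Theorem 3.2(i). For convex $\mathcal K(x)$, a Lasso solution is a fixed point of (2). By (14) it is within distance $1$ of $x$, so it defines a constant run.

By (14), Lemma A.2 and the Bernstein bound, with probability at least $1-Ce^{-c\kappa^2D}$,

$$\|w_t(x)-\overline W([x])\|_*\le C\phi^2+C\phi^{9/8}+\kappa\phi/8\le\kappa\phi/4\tag{15}$$

for all $x$, all runs and all $t\ge1$. We now apply Lemma A.3 to $\Phi_u=-\min\{1,\operatorname{dist}_*(\cdot,\mathcal S_u)\}$, where the distance is measured in $\|\cdot\|_*$.

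For (i), let $\mathcal S_u$ be the union of the complements $\mathcal B(x)^c$ over all $x$ with $[x]=u$. The hypothesis gives $F(\xi)\le-\kappa\phi$ with probability at least $1/4$. By Lemma A.3, $\mathbb EF(\xi)\le-3\kappa\phi/4$, and so $F(\overline W)\le-\kappa\phi/2$ with the required probability. Then (15) shows that $w_t(x)\notin\mathcal S_{[x]}$ for every $x$. Thus every $x$ is good.

For (ii), let $\mathcal S_u$ be the set of $w$ whose closed $\kappa\phi$-ball lies in $\mathcal B(x)$ for some $x$ with $[x]=u$. Now $F(\xi)=0$ with probability at least $1/4$, so $F(\overline W)\ge-\kappa\phi/2$ with the required probability. Hence $\|\overline W(u)-w\|_*\le3\kappa\phi/4$ for some $u$ and some $w\in\mathcal S_u$. By (15), the signal $x$ associated with $w$ is good. □

## B Proof of Theorem 4.1 (Exact uniform and nonuniform errors)

Let $s=k$ in (a) and (b), and $s=\lceil k/r\rceil$ in (c). Put $\tau=\sqrt{2\log(n/s)/m}$ and $\bar\sigma=\max\{\sigma,\eta\}$. In all settings, $\log(n/s)\sim\ell$ and $\sqrt k\,\tau\sim r$. In (c), we also have $s\tau^2\sim k/s\sim r$ and $s\tau\sim\sqrt k$.

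Take $\mathcal V=B_2^n\cap2\sqrt sB_1^n$ and $\phi=C_0\sqrt s\,\tau$, with $C_0$ a large constant. This is a test set for the following reasons.

- Differences of $k$-sparse vectors are $2k$-sparse.
- If $\|z\|_1\le\|x\|_1$ and $x$ is supported on $S$, then $\|(z-x)_{S^c}\|_1\le\|(z-x)_S\|_1$.
- In (c), $\|z-x\|_1\le2\sqrt k\le2\sqrt s\,\phi$.

Also $\omega(\mathcal V)\le C\sqrt{s\log(2n/s)}$ (Plan and Vershynin, 2013). So Assumption 3.2 eventually holds, with $\phi\to0$ and $D\asymp s\log(n/s)\to\infty$.

Let $\kappa=\phi^{1/9}+D^{-1/4}$, so that $\kappa\to0$ and $\kappa^2D\to\infty$. By Theorem 3.1, it suffices to prove the claimed bounds for

$$z\in P_{\mathcal K(x)}(x+w),\qquad w\in\mathcal W_\kappa(x),$$

uniformly in $w$ and $z$. Upper bounds must hold for all $x$, and lower bounds for some $x$ that may depend on $\xi$. For a deterministic signal, we apply the theorem with $\mathcal X$ replaced by $\{x\}$.

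All $o_P$ and $O_P$ terms below are uniform in these variables. By Lemmas A.1 and 2.1,

$$\|w\|_*=O_P(\phi),\qquad z-x\in O_P(\phi)\,\mathcal V.\tag{16}$$

If $\mathcal F\subset\mathbb S^{n-1}$ is deterministic, $\log|\mathcal F|=O(D)$ and $\delta\to0$, then Lemma A.1 also gives

$$\|w-\xi(u)\|_*=o_P(\phi)\qquad\text{whenever }u\in\mathcal F,\ \|x-u\|_2\le\delta.\tag{17}$$

### B.1 Upper bounds

**Lemma B.1.** *Let $1\le j\le s$ and $\delta\to0$ be deterministic. Uniformly over $x\in\mathcal X$, sets $T$ with $|T|=j$ and $\|x_{T^c}\|_2\le\delta$, and $v\in\mathcal V$,*

$$\langle w,v\rangle\le\sigma\tau\|v_{T^c}\|_1+\tau\sqrt j\,\|R_xv\|_2+o_P(\phi).$$

*For a single deterministic pair $(x,T)$, the middle term can be omitted.*

*Proof.* We may increase $\delta$ so that $\delta\ge1/\log(n/s)$. For each $T$, take a $\delta$-net of the unit sphere of $\mathbb R^T$ with at most $(3/\delta)^j$ points $u$. The number $M$ of pairs $(T,u)$ satisfies

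$$\log M\le j\log(en/j)+j\log(3/\delta)\le j\log(n/s)+o(D).$$

Each admissible $(x,T)$ has such a $u$ within distance $3\delta$ of $x$. By (17) and $\|R_u-R_x\|\le C\delta$, it suffices to prove the bound with $(w,x)$ replaced by $(\xi(u),u)$.

Write $\xi(u)=R_uZ/\sqrt m$ as in (4), and let $\lambda=\sqrt m\,\tau$. As in Chandrasekaran et al. (2012), consider the distance from $Z$ to the box $\mathcal Q_T=\{0\}^T\times[-\lambda,\lambda]^{T^c}$. Since $(R_uv)_{T^c}=\sigma v_{T^c}$,

$$\langle Z,R_uv\rangle\le\lambda\sigma\|v_{T^c}\|_1+\operatorname{dist}(Z,\mathcal Q_T)\,\|R_uv\|_2.$$

We have $\mathbb E\operatorname{dist}^2(Z,\mathcal Q_T)\le j+ne^{-\lambda^2/2}\le2s$. By concentration and a union bound, with probability at least $1-e^{-s}$ all $M$ distances are at most

$$\sqrt{2s}+\sqrt{2\log M+2s}\le\sqrt m\,\big(\tau\sqrt j+o(\phi)\big).$$

For a single pair, use $M=1$. □

**Setting (a).** Let $S\supset\operatorname{supp}x$ have size $k$, and let $\hat S$ be the set of $k$ coordinates retained in $z$. Put $I_0=S\cap\hat S$, $I_1=S\setminus\hat S$ and $I_2=\hat S\setminus S$. Since $|I_1|=|I_2|$, the choice of $\hat S$ gives $\|(x+w)_{I_1}\|_2\le\|w_{I_2}\|_2$. Hence

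$$\|z-x\|_2^2\le\|w_{I_0}\|_2^2+\|w_{I_2}\|_2^2+\big(\|w_{I_1}\|_2+\|w_{I_2}\|_2\big)^2.\tag{18}$$

By (16), $\|x_{I_0^c}\|_2=O_P(\phi)$. So, with probability tending to one, Lemma B.1 with $\delta=\sqrt\phi$ applies to both $T=S$ and $T=\hat S$.

Let $\Lambda$ be diagonal, with entries $\bar\sigma$ on $I_0$ and $\sigma$ elsewhere. For unit $v$,

$$\|R_xv\|_2^2=\sigma^2+(\eta^2-\sigma^2)\langle x,v\rangle^2\le\|\Lambda v\|_2^2+o_P(1).$$

Taking $v$ proportional to $\Lambda^{-2}w_T$ gives $\|\Lambda^{-1}w_T\|_2\le r'$ for both sets $T$, where $r'=(1+o_P(1))r$. With $b=\|w_{I_0}\|_2/\bar\sigma\le r'$, this means $\|w_{I_i}\|_2^2\le\sigma^2(r'^2-b^2)$ for $i=1,2$. By (18),

$$\|z-x\|_2^2\le\bar\sigma^2b^2+5\sigma^2(r'^2-b^2)\le\max\{5\sigma^2,\eta^2\}\,r'^2.$$

For deterministic $x$, the lemma with $T=S$ gives $\|w_S\|_2=o_P(r)$ and $\|w_{I_2}\|_2\le(\sigma+o_P(1))r$. Then (18) is at most $(2\sigma^2+o_P(1))r^2$.

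**Setting (b).** If $z\neq x$, let $v=(z-x)/\|z-x\|_2$, and take $T=S$. Then $v\in\mathcal V$ and $\|v_{T^c}\|_1\le\sqrt k$. Convexity and Lemma B.1 give

$$\|z-x\|_2\le\langle w,v\rangle\le(\sigma+\bar\sigma+o_P(1))r.$$

For deterministic $x$, the term $\bar\sigma$ is absent.

**Setting (c).** Here $\phi^2\asymp r$. If $T$ indexes the $j$ entries of $x$ of largest magnitude, then $\|x_{T^c}\|_2^2\le k/j$. Choose $j=\lceil\sqrt{ks}\rceil$, so that $k/j\to0$ and $j/s\to0$. By (16), Lemma B.1 and $\|z-x\|_1\le2\sqrt k$,

$$\|z-x\|_2^2\le\langle w,z-x\rangle\le2\sigma\tau\sqrt k+o_P(\phi^2)=(2\sigma+o_P(1))r.$$

For deterministic $x$, choose $j=s$. Then $x_{T^c}$ is a deterministic vector in $O(\phi)\mathcal V$, so

$$\langle w,x_{T^c}\rangle=O_P(\phi/\sqrt m)+O(\kappa\phi^2)=o_P(\phi^2).$$

Apply the lemma to $z-x_T\in O_P(\phi)\mathcal V$, whose restriction to $T^c$ has $\ell_1$ norm at most $\sqrt k$. This gives $\langle w,z-x\rangle\le(\sigma+o_P(1))r$.

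### B.2 Controlling the thresholds

Fix $\gamma\in(0,1/7)$. We use two facts about coordinates.

First, if $\|d\|_*=o(\phi)$, then only $o(s)$ coordinates of $d$ exceed $\gamma\sigma\tau$ in magnitude. Indeed, testing $q\le s$ such coordinates against their normalized sign vector gives $\gamma\sigma\tau\sqrt q\le\|d\|_*$.

Second, let $\mathcal F$ be a deterministic set of $s$-sparse unit vectors with $\log|\mathcal F|=O(D)$, and let $I\subset(-1,1)$ be a fixed nondegenerate interval. With probability tending to one,

$$\#\{j\notin\operatorname{supp}u:\xi(u)_j\in\sigma\tau I\}\ge s\log(n/s)\qquad\text{for all }u\in\mathcal F.\tag{19}$$

Indeed, by (4) each count is binomial, with mean at least $s(n/s)^{c_I}$ for some $c_I>0$. This mean is of larger order than $D$, so Chernoff's inequality and a union bound apply.

Now suppose that $x$ has $O(s)$ nonzero entries and lies within $o(1)$ of $\mathcal F$. Use (17), the first fact, and (19) with $I=[1-\gamma,1-\gamma/2]$. They show that at least $\frac12s\log(n/s)$ indices outside $\operatorname{supp}x$ satisfy $w_j\ge(1-2\gamma)\sigma\tau$. With probability tending to one, this has the following consequences.

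- **(T1)** In (a), all $k$ retained entries of $x+w$ have magnitude at least $(1-2\gamma)\sigma\tau$.
- **(T2)** In (b) and (c), $z=\operatorname{soft}_\lambda(x+w)$ with $\lambda\ge(1-3\gamma)\sigma\tau$.

For (T2), recall that projection onto an $\ell_1$ ball is soft thresholding at some level $\lambda\ge0$. A smaller level would give $\|z-x\|_2^2\ge\frac12s\log(n/s)(\gamma\sigma\tau)^2$, contradicting (16).

### B.3 Lower bounds

**Signals with one large entry.** Let $p=1$ for the nonuniform bound and $p=2$ for the uniform bound. Put $b=(p-5\gamma)\sigma\tau$. Let $q=k-1$ in (a) and (b), and $q=\lfloor(\sqrt k-1)/b\rfloor$ in (c). In each case $q\asymp s$. Consider

$$x=\sqrt{1-qb^2}\,e_1+b\,\mathbf 1_J\in\mathcal X,\qquad J\subset\{2,\dots,n\},\quad|J|=q.$$

Since $\|x-e_1\|_2=O(\phi)$, we may use (17), (T1) and (T2) with $\mathcal F=\{e_1\}$.

If $p=1$, choose $J$ deterministically. Then $\|\xi(e_1)_J\|_2=O_P(\sqrt{s/m})=o_P(\phi)$. If $p=2$, use (19) to choose $J$ among the indices with $\xi(e_1)_j\in\sigma\tau[-1+\gamma/2,-1+\gamma]$. In both cases, all but $o_P(s)$ indices $j\in J$ satisfy

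$$|w_j+(p-1)\sigma\tau|\le2\gamma\sigma\tau,\qquad\text{and hence}\qquad|x_j+w_j|\le(1-3\gamma)\sigma\tau.$$

By (T1) and (T2), $z_j=0$ at these indices. They contribute $(q-o_P(s))b^2$ to $\|z-x\|_2^2$. In (a), there are also $k-o_P(k)$ retained indices outside $\operatorname{supp}x$, each contributing at least $(1-2\gamma)^2\sigma^2\tau^2$.

Letting $\gamma\to0$ slowly, we obtain the asymptotic lower bounds

$$(p^2+1)\sigma^2r^2\ \text{ in (a)},\qquad p^2\sigma^2r^2\ \text{ in (b)},\qquad p\sigma r\ \text{ in (c)}.$$

It remains to obtain the terms involving $\eta$ in (a) and (b).

**Signals with equal entries.** Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Let $\mathcal F$ consist of the vectors $\mathbf 1_J/\sqrt k$, where $J$ contains one index from each block. Then $\log|\mathcal F|=O(D)$.

Given $h$, the function $h(g)g-\bar h$ has a Hermite expansion with no constant term. Hence there are $c_j\ge0$ with $\sum_jc_j=\eta^2$ such that, for $u,u'\in\mathcal F$,

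$$m\,\mathbb E\langle\xi(u),u\rangle\langle\xi(u'),u'\rangle=\sum_{j\ge1}c_j\langle u,u'\rangle^j\le\eta^2\langle u,u'\rangle.$$

The inequality uses $\langle u,u'\rangle\in[0,1]$, and it is an equality for $u=u'$. By Sudakov–Fernique,

$$\mathbb E\max_{u\in\mathcal F}\big(-\langle\xi(u),u\rangle\big)\ge\frac\eta{\sqrt m}\mathbb E\max_{u\in\mathcal F}\langle Z,u\rangle=\eta\sqrt{\frac km}\,\mathbb E\max_{i\le\lfloor n/k\rfloor}Z_i=(\eta-o(1))r.$$

By concentration and (17), some $x=\mathbf 1_J/\sqrt k\in\mathcal F$ satisfies $\langle w,x\rangle\le-(\eta-o_P(1))r$ for all $w\in\mathcal W_\kappa(x)$.

Let $J'=\{j\in J:z_j>0\}$. Then $\|x-x_{J'}\|_2\le\|z-x\|_2=O_P(\phi)$. Thus $|J'|=(1-o_P(1))k$ and, by (16), $\langle w,x_{J'}\rangle=\langle w,x\rangle+O_P(\phi^2)$.

On $J'$ we have $x_j-z_j=\lambda-w_j$, where $\lambda=0$ in (a) and $\lambda$ satisfies (T2) in (b). Therefore

$$\|z-x\|_2\ge\langle x-z,x_{J'}\rangle\ge\lambda|J'|/\sqrt k+(\eta-o_P(1))r.$$

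As $\gamma\to0$, this gives $\eta r$ in (a) and $(\sigma+\eta)r$ in (b). All lower bounds now match those of Section B.1. □

## C Proof of Theorem 5.1 (Optimal uniform constants)

We keep the notation $s,\tau,\phi$ of Appendix B.

### C.1 The upper bound

By Theorem 3.1, it suffices to analyze $\tilde x=\operatorname{soft}_{\sigma'\tau}(x+w)$ for $w\in\mathcal W_\kappa(x)$. Let $T\supset\operatorname{supp}x$ have size $k$. Put

$$\alpha=\langle w,x\rangle=O_P(\phi),\qquad v=\tilde x-(1+\alpha)x,\qquad v^\perp=v-\langle v,x\rangle x.$$

The optimality condition for soft thresholding gives

$$\|v\|_2^2\le\langle w-\alpha x,v\rangle+\sigma'\tau\big(\|v_T\|_1-\|v_{T^c}\|_1\big).$$

The inner product equals $\langle w,v^\perp\rangle$. We have $R_xv^\perp=\sigma v^\perp$, $v^\perp_{T^c}=v_{T^c}$ and $v^\perp\in(\|v\|_2+\|v_{T^c}\|_1/\sqrt k)\mathcal V$. Lemma B.1 therefore bounds it by

$$(\sigma+o_P(1))\big(\tau\|v_{T^c}\|_1+r\|v\|_2\big).$$

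Since $\sigma'>\sigma$ and $\tau\|v_T\|_1\le r\|v\|_2$, we get $\|v\|_2\le(\sigma+\sigma'+o_P(1))r$. The angle between $\tilde x$ and $x$ is at most $\arcsin(\|v\|_2/(1+\alpha))$, which proves (i).

### C.2 The lower bound

We construct many well-separated signals that produce the same data, each with a nearly Gaussian noise vector. Let $\mathcal G$ be a measurable set of pairs $(A,\zeta)$ on which the decoder has error at most $\theta_0\rho_*$ for every $x\in\mathcal X$. We must show that $\mathbb P(\mathcal G)\to0$.

Fix $\theta<1$ with $\theta^2>\theta_0$, and put

$$\lambda=\sqrt{2\log(n/s)},\qquad p_*=\mathbb P(\theta\lambda\le|g|\le\lambda)=(s/n)^{\theta^2+o(1)}.$$

Let $q=\theta k$ in (a) and $q=\theta\sqrt k/(2\sigma\tau)$ in (c). Then $q\asymp s$ and $4\sigma^2\tau^2q\sim\theta\rho_*^2$. The set $\{2,\dots,n\}$ contains $M=(n/s)^{1-\theta^2+o(1)}$ disjoint blocks $B$ of size $N=\lceil q/p_*\rceil$.

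*Step 1: Maps that preserve the noise distribution.* Write $A_j$ for the columns of $A$. Let $\nu=A_1/\|A_1\|_2$, and decompose $A_j=\alpha_j\nu+b_j$ with $b_j\in\nu^\perp$. For $p\in\nu^\perp$, define

$$T_jp=p-\frac{2\langle b_j,p\rangle}{\|b_j\|_2^2}\,b_j\;\mathbb 1\big\{\theta\lambda\|p\|_2\le|\langle b_j,p\rangle|\le\lambda\|p\|_2\big\}.$$

This map is a reflection on a set invariant under that reflection, and the identity elsewhere. For fixed $A$, it therefore preserves the norm and the standard Gaussian measure on $\nu^\perp$.

Given $A$, let $p_0$ be standard Gaussian on $\nu^\perp$. For a block $B$, apply the maps $T_j$, $j\in B$, to $p_0$ in increasing order of $j$, and call the result $p_B$. Given $A$, it is again standard Gaussian. Recording the reflections gives

$$\sigma p_0=\sigma p_B+\sum_{j\in B}d_jb_j$$

for a vector $d=d^B$ supported on $B$.

*Step 2: The size of $d$.* Given $A_1$, the vector $b_j$ is independent of $p_0$ and of the earlier columns. It follows that $d_j=\|p_0\|_2\,\tilde d_j/\sqrt m$, where the $\tilde d_j$ are i.i.d. and

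$$\tilde d_j\overset d=\frac{2\sigma\sqrt m\;g}{g^2+\chi}\,\mathbb 1\{\theta\lambda\le|g|\le\lambda\},\qquad\chi\sim\chi^2_{m-2}\text{ independent of }g.$$

Since $\lambda^2=o(m)$, for $i=1,2,4$ we have

$$(\theta^i-o(1))\,p_*(2\sigma\tau)^i\le\mathbb E|\tilde d_j|^i\le(1+o(1))\,p_*(2\sigma\tau)^i.$$

Put $\bar\rho^2=N\,\mathbb E\tilde d_j^2$. Then $\bar\rho=O(\phi)$ and $\bar\rho^2\ge(\theta^3-o(1))\rho_*^2$. Use Chebyshev's inequality, $\|p_0\|_2^2/m=1+O_P(m^{-1/2})$ and $s=o(m)$ to get

$$\begin{gathered}\|d\|_0=(1+o_P(1))q,\qquad\|d\|_1\le(1+o_P(1))2\sigma\tau q,\\ \|d\|_2^2=\bar\rho^2+O_P(\sqrt s\,\tau^2).\end{gathered}\tag{20}$$

Hence $x^B=\sqrt{1-\|d\|_2^2}\,e_1+d$ is well defined and lies in $\mathcal X$ with probability tending to one.

*Step 3: Common observations.* Let $g_0\sim N(0,1)$ be independent of $(A,p_0)$, and set

$$y=\sqrt{1-\bar\rho^2}\,A_1+\sigma(p_0+g_0\nu).$$

Whenever $x^B$ is defined, $y=Ax^B+\sigma\zeta^B$, where $\zeta^B=p_B+(g_0+\Delta_B)\nu$ and

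$$\sigma\Delta_B=\|A_1\|_2\Big(\sqrt{1-\bar\rho^2}-\sqrt{1-\|d\|_2^2}\Big)-\sum_jd_j\alpha_j.$$

The $\alpha_j$, $j\ge2$, are independent standard Gaussians, independent of $d$. So (20) gives $\Delta_B=O_P(\sqrt{ms}\,\tau^2+\phi)=O_P(\phi\lambda)$. Thus the event

$$\Omega_B=\big\{x^B\in\mathcal X,\ \|d^B\|_2\ge\theta^2\rho_*,\ |\Delta_B|\le\sqrt\phi\,\lambda\big\}$$

has probability tending to one. It is determined by $(A,p_0)$, and its probability does not depend on $B$.

*Step 4: Counting.* Call $B$ *successful* if $\Omega_B$ holds and $(A,\zeta^B)\in\mathcal G$. In that case $\|\hat x(A,y)-x^B\|_2\le\theta_0\rho_*$. The restriction of $\hat x(A,y)$ to $B$ then has norm at least $(\theta^2-\theta_0)\rho_*$, while its restriction to the union of the other blocks has norm at most $\rho_*$.

Consequently, at most $C_\theta=1+(\theta^2-\theta_0)^{-2}$ blocks are successful. Some fixed block $B$ is therefore successful with probability at most $C_\theta/M$.

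*Step 5: Removing the shift.* For a Borel set $E\subset\mathbb R$ and $\Delta\in\mathbb R$, the Cauchy–Schwarz inequality gives

$$\mathbb P(g_0\in E)\le e^{\Delta^2/2}\,\mathbb P(g_0+\Delta\in E)^{1/2}.$$

The pair $(A,p_B+g_0\nu)$ has the law of $(A,\zeta)$. Apply the last inequality conditionally on $(A,p_0)$, and then use Jensen's inequality. This yields

$$\mathbb P(\mathcal G)\le\mathbb P(\Omega_B^c)+e^{\phi\lambda^2/2}\sqrt{C_\theta/M}=o(1)+(n/s)^{\phi-(1-\theta^2)/2+o(1)}\longrightarrow0.$$

This proves (ii). □
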